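# On the price of cycles in optimal transport with graph-structured cost

Claude

*Autonomous unpublished manuscript*

## Abstract

A multi-marginal optimal transport (MOT) problem whose cost is structured by a tree can be written as a sum of bi-marginal problems. On a graph with cycles this sum is only a lower bound, and junction tree methods for the full problem take time exponential in the tree-width. We determine, for every graph $G$, how large the ratio between the two values can be. For the squared Euclidean cost the worst-case ratio lies between $c(G)-1$ and $\frac52(c(G)-1)$, where $c(G)$ is the length of a longest cycle. For the cost $|x-y|^p$ with $p\ge2$ it is of order $(c(G)-1)^{p-1}$. The upper bounds hold for any number of marginals and in any dimension, and are achieved by gluing bi-marginal plans along one random spanning tree. For general metric costs we give an exact formula for the ratio, which shows that it can grow logarithmically in the number of marginals already at tree-width two.

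## 1 Introduction

Optimal transport compares two distributions through the cheapest way of turning one into the other. Multi-marginal optimal transport (MOT) asks for a single coupling of many distributions, and it underlies barycenter, interpolation and flow problems.

Let $X$ be a set of $n$ points and let $G=(V,E)$ be a connected simple graph on $m$ vertices. Marginals $\mu_v$ on $X$ are prescribed on a subset $\Gamma\subseteq V$. We write $\Pi_\Gamma^m$ for the set of probability tensors $\mathbf B$ on $X^V$ whose $v$-th marginal is $\mu_v$ for each $v\in\Gamma$. Given a symmetric cost $C\ge0$ on $X\times X$ and edge weights $\omega_e>0$, the graph-structured problem is

$$
\mathrm{MOT}=\min_{\mathbf B\in\Pi_\Gamma^m}\langle \mathbf C,\mathbf B\rangle,
\qquad
\mathbf C(\mathbf x)=\sum_{uv\in E}\omega_{uv}\,C(x_u,x_v). \tag{1}
$$

Fan et al. (2022) approximate (1) with a number of operations proportional to $n^{w(G)+1}$, where $w(G)$ is the tree-width. They motivate their junction tree method by observing that (1) is a sum of bi-marginal problems on a tree, and that this representation is lost when $G$ has cycles. We ask how much is lost. On a given graph, how far can (1) be from the sum of bi-marginal problems, and which property of the graph decides this?

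**Related work:** The equivalence on trees is discussed by Haasler et al. (2021). The methods of Fan et al. (2022, 2024) and Altschuler and Boix-Adserà (2023) handle cycles through junction trees. Without a bound on the tree-width, MOT with pairwise costs is NP-hard (Altschuler and Boix-Adserà, 2021).

The sum of bi-marginal problems is also used as a model in its own right (Solomon et al., 2014). In the continuum it becomes a Dirichlet energy of measure-valued maps, and Lavenant (2019) showed that this energy need not come from a joint distribution.

The closest work is that of Li and Anantharam (2019), who seek one coupling that is nearly optimal for every pair in a collection of marginals. For the cost $|x-y|^p$ on $\mathbb R^d$, they show that a factor valid for all collections exists exactly when $d=1$ or $p<1$. In the remaining cases a bound must therefore depend on the graph. For complete graphs with barycenter-type weights, gluing along a star gives a constant factor (Bandelt et al., 1994; von Lindheim, 2022). For metric costs, logarithmic upper bounds through random trees are standard (Kleinberg and Tardos, 2002; Chekuri et al., 2004), and Karloff et al. (2009) constructed logarithmic gaps for the related metric labeling problem.

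**Our contribution:** We determine the worst-case ratio on every graph, up to an absolute constant, for two classes of costs.

For $|x-y|^p$ with $p\ge2$ the ratio is governed by the longest cycle (Theorem 2). The main step is an inequality for Markov chains run along the paths of a random spanning tree (Theorem 1). It gives an approximation algorithm in which the exponent of $n$ does not depend on the graph.

For metric costs the ratio has an exact expression in terms of trees that map into $G$ (Theorem 3). It equals, within a factor 8, the distortion needed to embed $G$ in random trees. Table 1 collects the results.

*Table 1: Worst-case ratio between MOT and the sum of bi-marginal problems.*

| Cost | Graph | Ratio | Paper |
|---|---|---|---|
| arbitrary | tree | $1$ | Haasler et al. (2021) |
| $\lvert x-y\rvert^p$, $p\ge1$, $d\ge2$ | supremum over all graphs | unbounded | Li and Anantharam (2019) |
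| $\lvert x-y\rvert^2$, $d\ge 2$ | each $G$ with a cycle | between $c(G)-1$ and $\frac52(c(G)-1)$ | Theorem 2 |
| $\lvert x-y\rvert^p$, $p\ge2$, $d\ge2$ | each $G$ with a cycle | $\Theta((c(G)-1)^{p-1})$ | Theorem 2 |
| metric | each $G$ | between the tree distortion $\tau(G)$ and $8\tau(G)$ | Corollary 1 |

**Notation:** We assume throughout that $G$ has a cycle, and write $c=c(G)\ge3$ for the number of edges of a longest one. The Euclidean norm is $|\cdot|$, and $\Pi(\mu,\nu)$ is the set of couplings of $\mu$ and $\nu$. For a subgraph $F$ we put $\omega(F)=\prod_{e\in F}\omega_e$. For symmetric matrices, $M\preceq M'$ means that $M'-M$ is positive semidefinite.

## 2 Graph-structured MOT and its pairwise relaxation

A *consistent family* consists of distributions $(\nu_v)_{v\in V}$ on $X$, with $\nu_v=\mu_v$ for $v\in\Gamma$, and of plans $B_{uv}\in\Pi(\nu_u,\nu_v)$ for $uv\in E$, with $B_{vu}=B_{uv}^{\mathrm T}$. The pairwise relaxation of (1) is

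$$
\mathrm{PW}=\min\Big\{\sum_{e\in E}\omega_e\langle C,B_e\rangle \;:\; (\nu_v),(B_e)\text{ consistent}\Big\}. \tag{2}
$$

The projections of a feasible tensor form a consistent family, so $\mathrm{PW}\le\mathrm{MOT}$. Problem (2) is a linear program with $\mathcal O(|E|n^2)$ variables. When $\Gamma=V$ it splits into $|E|$ independent transport problems.

**Example 1** (Coupled barycenters). Take $h\ge2$ free vertices that form a clique, and join each of them to $L\ge h$ further vertices with prescribed marginals. For $h=2$ this is the graph that Fan et al. (2022) associate with Wasserstein least squares. The tree-width is $h$, so junction tree methods use tensors with $n^{h+1}$ entries. No two prescribed vertices are adjacent, and hence $c(G)=2h$ for every $L$.

**Definition 1.** The *price* $\kappa_p(G)$ is the least $\kappa$ such that $\mathrm{MOT}\le\kappa\,\mathrm{PW}$ for the cost $C(x,y)=|x-y|^p$, for all dimensions $d$, finite sets $X\subset\mathbb R^d$, weights $\omega$, sets $\Gamma$ and marginals.

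## 3 Random tree gluing algorithm

Fix a consistent family. Let $S$ be a finite tree and let $\varphi:S\to G$ be a homomorphism, that is, a map of vertices that sends edges to edges. Choose a root $r$ of $S$ and draw $\xi_r\sim\nu_{\varphi(r)}$. Moving away from the root, draw the value at each child $b$ of a vertex $a$ from the distribution

$$
B_{\varphi(a)\varphi(b)}(\xi_a,\cdot)\,/\,\nu_{\varphi(a)}(\xi_a),
$$

using fresh randomness. The resulting *glued law* is

$$
\prod_{a\in V(S)}\nu_{\varphi(a)}(x_a)\prod_{ab\in E(S)}
\frac{B_{\varphi(a)\varphi(b)}(x_a,x_b)}{\nu_{\varphi(a)}(x_a)\,\nu_{\varphi(b)}(x_b)}, \tag{3}
$$

read as zero when the first product vanishes. This expression does not depend on the root. By placing the root in a given subtree we obtain the following property.

> **(R)** The restriction of a glued law to a subtree is the glued law of that subtree.

For a spanning tree $T$ of $G$, let $\mathbf B_T$ be the glued law on $T$. By (R) it belongs to $\Pi_\Gamma^m$, and its projection on each edge $e\in T$ is $B_e$. The edges outside $T$ may become more expensive. Algorithm 1 controls this loss by choosing $T$ at random.

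> **Algorithm 1** Random tree gluing
>
> 1. Solve (2) to obtain a consistent family $(\nu_v),(B_e)$.
> 2. Draw a spanning tree $T$ with probability $\omega(T)/Z$, where $Z=\sum_T\omega(T)$.
> 3. **Output** $\mathbf B_T$, represented by the matrices $(B_e)_{e\in T}$.

**Remark 1.** The distribution of $T$ depends only on the weighted graph. It can be sampled in time polynomial in $m$ by the matrix-tree theorem. The algorithm does not need to know $c(G)$.

## 4 Euclidean cost analysis

We first bound scalar increments along tree paths and then pass to transport costs. The supporting lemmas are proved in Appendix A.

Fix a consistent family. An *increment field* $\theta$ assigns to each oriented edge a function $\theta_{uv}:X\times X\to\mathbb R$ such that $\theta_{vu}(y,x)=-\theta_{uv}(x,y)$. A walk $\gamma=(v_0,\dots,v_k)$ is a homomorphism from a path into $G$, so it has a glued law $(\xi_0,\dots,\xi_k)$. We put

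$$
\Delta_i=\theta_{v_{i-1}v_i}(\xi_{i-1},\xi_i),\qquad \theta(\gamma)=\sum_{i=1}^k\Delta_i .
$$

Reversing the walk changes only the sign of $\theta(\gamma)$. For a spanning tree $T$ and an edge $e\in E$, let $T_e$ be the path in $T$ between the ends of $e$.

A *unicycle* is a connected spanning subgraph $U$ of $G$ with exactly one cycle. Fix a vertex $o\in V$. For each unicycle, write its cycle in either direction as a closed walk

$$
\gamma_U=(v_0,v_1,\dots,v_k),\qquad v_k=v_0,\quad k=k_U\le c,
$$

where $v_0$ is the vertex of the cycle nearest to $o$ in $U$. In the glued law of this walk, $\xi_0$ and $\xi_k$ are separate variables. Let $\Sigma^U$ be the $k\times k$ matrix with entries $\Sigma^U_{ij}=\mathbb E[\Delta_i\Delta_j]$. It is positive semidefinite. Finally, set

$$
q_e=\mathbb E\,\theta(e)^2,\qquad A=\sum_T\omega(T)\sum_{e\in T}\omega_eq_e .
$$

The first lemma expresses the quantities before and after gluing as sums over unicycles.

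**Lemma 1.** *We have*

$$
Z\sum_{e\in E}\omega_eq_e=A+\sum_U\omega(U)\operatorname{tr}\Sigma^U \tag{4}
$$

*and*

$$
\sum_T\omega(T)\sum_{e\in E}\omega_e\,\mathbb E\,\theta(T_e)^2
\le A+2\sum_U\omega(U)\sum_{i,j=1}^{k_U}\big(k_U-1-|i-j|\big)\Sigma^U_{ij}. \tag{5}
$$

Estimating each unicycle in (5) separately would lose a factor of order $c^2$, because the increments around one cycle may all be aligned. The next lemma limits the total alignment over all unicycles.

**Lemma 2.** *For every $\rho\in(0,1]$,*

$$
\sum_U\omega(U)\sum_{i\ne j}\rho^{|i-j|}\,\Sigma^U_{ij}\le\rho A .
$$

It remains to compare the coefficient matrices in these two lemmas.

**Lemma 3.** *Let $N\ge2$ be an integer and let $\rho=(N-1)/(N+1)$. For every $k\le N+1$,*

$$
\big(k-1-|i-j|\big)_{i,j=1}^k\ \preceq\ \tfrac54N\,\big(\rho^{|i-j|}\big)_{i,j=1}^k .
$$

These lemmas give our first main result.

**Theorem 1.** *For every consistent family, every increment field $\theta$ and every $p\ge2$,*

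$$
\sum_T\frac{\omega(T)}Z\sum_{e\in E}\omega_e\,\mathbb E|\theta(T_e)|^p
\le\frac52\,(c-1)^{p-1}\sum_{e\in E}\omega_e\,\mathbb E|\theta(e)|^p .
$$

*Proof.* Put $N=c-1$, $\rho=(N-1)/(N+1)$ and $D=\sum_U\omega(U)\operatorname{tr}\Sigma^U$. Each $\Sigma^U$ is positive semidefinite, so Lemma 3 bounds the right side of (5) by

$$
A+\tfrac52N\sum_U\omega(U)\sum_{i,j}\rho^{|i-j|}\Sigma^U_{ij}.
$$

By Lemma 2 this is at most $A+\frac52N(D+\rho A)$. Since $\frac52N(1-\rho)=5N/(N+1)\ge1$, it is at most $\frac52N(A+D)$. Identity (4) now gives the case $p=2$.

For $p>2$ we interpolate. Fix an orientation of each edge and define two finite measure spaces, discarding points of mass zero:

- $\Omega_1$ consists of the triples $(e,x,y)$, with mass $\omega_eB_e(x,y)$.
- $\Omega_2$ consists of the triples $(T,e,\mathbf x)$, with mass $Z^{-1}\omega(T)\,\omega_e\,\mathbf B_T(\mathbf x)$.

A function on $\Omega_1$ defines an increment field by antisymmetry. Let $\mathcal L$ send it to the function on $\Omega_2$ that sums the increments of $\mathbf x$ along $T_e$. This is well defined, because $\mathbf B_T(\mathbf x)>0$ implies $B_{uv}(x_u,x_v)>0$ for all $uv\in T$.

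By (R) and the case $p=2$, we have $\|\mathcal L\|_{2\to2}^2\le\frac52N$. This also holds for complex functions, by separating real and imaginary parts. Each $T_e$ has at most $N$ edges, so $\|\mathcal L\|_{\infty\to\infty}\le N$. The Riesz–Thorin theorem gives

$$
\|\mathcal L\|_{p\to p}^p\le\|\mathcal L\|_{2\to2}^2\,\|\mathcal L\|_{\infty\to\infty}^{p-2}\le\tfrac52N^{p-1}. \qquad\blacksquare
$$

**Remark 2.** When every $\theta_{uv}$ is a constant, the case $p=2$ concerns least squares under volume sampling (Dereziński and Warmuth, 2017). It then follows from classical expansions over unicycles (Forman, 1993; Kenyon, 2011), and the argument here is modelled on that case. For random increments, the law of the sum around a cycle depends on the vertex at which the cycle is opened. Lemma 2 with $\rho=1$ controls only the opening at $v_0$. Taking $\rho<1$ controls the average over all openings.

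For the lower bound we use marginals that rotate around a circle. The same mechanism underlies the counterexamples of Lavenant (2019) and Li and Anantharam (2019).

**Lemma 4.** *For every $p>0$, there are instances on $G$ with $X\subset\mathbb R^2$, $\Gamma=V$ and cost $|x-y|^p$ for which $\mathrm{PW}>0$ and $\mathrm{MOT}/\mathrm{PW}$ exceeds any given number below $\big((c-1)^p+c-1\big)/c$.*

We can now determine the price of a graph.

**Theorem 2.** *Let $p\ge2$ and $C(x,y)=|x-y|^p$. For every consistent family, steps 2 and 3 of Algorithm 1 return a feasible plan with*

$$
\mathbb E_T\langle\mathbf C,\mathbf B_T\rangle\le\frac52(c-1)^{p-1}\sum_{e\in E}\omega_e\langle C,B_e\rangle. \tag{6}
$$

*Moreover,*

$$
\frac{(c-1)^p+c-1}{c}\le\kappa_p(G)\le\frac52(c-1)^{p-1}.
$$

*In particular, $c(G)-1\le\kappa_2(G)\le\frac52\,(c(G)-1)$.*

*Proof.* For $g\in\mathbb R^d$, apply Theorem 1 to $\theta_{uv}(x,y)=\langle g,y-x\rangle$. The increments telescope, so $\theta(T_{uv})=\pm\langle g,\xi_v-\xi_u\rangle$ with $\xi\sim\mathbf B_T$. For a standard Gaussian vector $g$ we have $\mathbb E|\langle g,z\rangle|^p=a_p|z|^p$, where $a_p>0$ depends only on $p$. Averaging over $g$ and dividing by $a_p$ proves (6).

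Each $\mathbf B_T$ is feasible, so (6) for an optimal family gives the upper bound on $\kappa_p(G)$. The lower bound is Lemma 4. $\blacksquare$

The lower bound is at least $\frac23(c-1)^{p-1}$. The two bounds therefore differ by a factor of at most $15/4$, for every graph and every $p\ge2$.

## 5 Extension to metric costs

We now let $(X,d_X)$ be any finite metric space and take $C=d_X^p$ with $p\ge1$. For fixed weights, let $\kappa_p^{\rm met}(G,\omega)$ be the least $\kappa$ such that $\mathrm{MOT}\le\kappa\,\mathrm{PW}$ for all such spaces, all $\Gamma$ and all marginals. To compute it exactly, we allow gluing along trees that contain several copies of a vertex.

**Definition 2.** An *unfolding* of $G$ is a finite tree $S$ with a homomorphism $\varphi:S\to G$ and a marked vertex $s_v\in\varphi^{-1}(v)$ for each $v\in V$. Given lengths $\ell\in(0,\infty)^E$, each edge of $S$ receives the length of its image. We write $d_{S,\ell}(u,v)$ for the distance in $S$ from $s_u$ to $s_v$.

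**Theorem 3.** *For all positive weights and all $p\ge1$,*

$$
\kappa_p^{\rm met}(G,\omega)=\sup_{\ell\in(0,\infty)^E}\ \inf_S\
\frac{\sum_{uv\in E}\omega_{uv}\,d_{S,\ell}(u,v)^p}{\sum_{e\in E}\omega_e\,\ell_e^p}, \tag{7}
$$

*where $S$ ranges over the unfoldings of $G$. The value is unchanged if we require that $\Gamma=V$ and that $d_X$ is a weighted Hamming distance.*

For $p=1$ this is close to a well-studied graph parameter. Let $d_\ell$ denote the shortest-path metric on $V$ for the lengths $\ell$.

**Definition 3.** The *tree distortion* $\tau(G)$ is the infimum of the numbers $\tau$ with the following property. For every $\ell$ there is a random tree $R$ with edge lengths, whose vertex set contains $V$, such that $d_R\ge d_\ell$ always and $\mathbb E\,d_R\le\tau\,d_\ell$ on $V\times V$.

**Corollary 1.** *Let $\kappa_1^{\rm met}(G)=\sup_\omega\kappa_1^{\rm met}(G,\omega)$. Then*

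$$
\tau(G)\le\kappa_1^{\rm met}(G)\le8\,\tau(G).
$$

Both statements are proved in Appendix A.

## 6 Discussion of results

The supremum over weights in Definition 1 has an interpretation that does not involve weights.

**Corollary 2.** *Let $p\ge2$, and let finitely supported marginals on $\mathbb R^d$ be given at all vertices. They have a coupling $(\xi_v)_{v\in V}$ such that*

$$
\mathbb E|\xi_u-\xi_v|^p\le\tfrac52(c-1)^{p-1}\min_{B\in\Pi(\mu_u,\mu_v)}\sum_{x,y}|x-y|^pB(x,y)
\qquad\text{for every }uv\in E .
$$

*On no graph can the factor be replaced by a number below $\big((c-1)^p+c-1\big)/c$.*

*Proof.* Choose optimal plans $B_e$. Let $a_{T,e}$ be the unweighted cost of edge $e$ under $\mathbf B_T$, minus the right side above. By (6), $\min_T\sum_e\omega_ea_{T,e}\le0$ for all positive weights, and by continuity for all nonnegative weights. The minimax theorem gives a distribution on spanning trees with $\mathbb E\,a_{T,e}\le0$ for every $e$. The corresponding mixture of the plans $\mathbf B_T$ is the required coupling. A factor valid on every edge also bounds $\mathrm{MOT}/\mathrm{PW}$, so the last claim follows from Lemma 4. $\blacksquare$

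Tree-width does not control the price. A cycle on $m$ vertices has tree-width two and quadratic price at least $m-1$. The graph of Example 1 with $h=2$ also has tree-width two, but its quadratic price lies between $3$ and $7.5$ for any number of marginals. For general $h$, Algorithm 1 is within a factor $5h$ in expectation and uses only $n\times n$ matrices.

Metric costs rank graphs differently. The tree distortion is $\mathcal O(\log m)$ for every graph (Fakcharoenphol et al., 2004). It is bounded on outerplanar graphs, which include all cycles (Gupta et al., 2004), and on graphs of bounded pathwidth (Lee and Sidiropoulos, 2013). It is $\Omega(\log m)$ on some series-parallel graphs (Gupta et al., 2004). By Corollary 1, each statement also holds for $\kappa_1^{\rm met}$. In particular, the largest possible order $\log m$ already occurs at tree-width two.

Regarding running time, a bi-marginal problem with costs in $[0,1]$ can be solved to additive error $\epsilon\in(0,1)$ in $\mathcal O(n^2\epsilon^{-1}\log n)$ operations (Jambulapati and Tian, 2023). Inequality (6) does not require optimal plans. Thus, for $\Gamma=V$, Algorithm 1 can be run in $\mathcal O(|E|n^2\epsilon^{-1}\log n)+\mathrm{poly}(m)$ operations, with expected cost at most

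$$
\tfrac52(c-1)^{p-1}\Big(\mathrm{MOT}+\epsilon\|C\|_\infty\sum_e\omega_e\Big).
$$

Finally, the factor $\frac52(c-1)$ holds for every cost of the form $C(x,y)=|\psi(x)-\psi(y)|^2$, by using $\theta_{uv}(x,y)=\langle g,\psi(y)-\psi(x)\rangle$ in the proof of Theorem 2. This covers Hamming distances and, by Schoenberg (1938), the costs $|x-y|^p$ with $0<p\le2$.

## 7 Conclusion

We measured the loss incurred when graph-structured MOT is replaced by a sum of bi-marginal problems. For the squared Euclidean cost, the worst-case loss is the length of the longest cycle minus one, up to a factor $5/2$, and one random spanning tree achieves this order. For metric costs, it is the tree distortion of the graph up to a factor $8$.

We have not determined the exact constant, and we do not know whether $\kappa_2(G)=c(G)-1$ for every graph. For Euclidean costs with $1\le p<2$, our bounds have orders $c^{p-1}$ and $c$ and do not match. The Euclidean lower bound also uses unfavourable weights. For particular weights, such as equal weights on a complete graph, the ratio can be much smaller.

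## References

- Altschuler, J. M. and Boix-Adserà, E. (2021). Hardness results for multimarginal optimal transport problems. *Discrete Optimization*.
- Altschuler, J. M. and Boix-Adserà, E. (2023). Polynomial-time algorithms for multimarginal optimal transport problems with structure. *Mathematical Programming*.
- Arzhantseva, G., Guentner, E. and Špakula, J. (2012). Coarse non-amenability and coarse embeddings. *Geometric and Functional Analysis*.
- Bandelt, H.-J., Crama, Y. and Spieksma, F. (1994). Approximation algorithms for multi-dimensional assignment problems with decomposable costs. *Discrete Applied Mathematics*.
- Chekuri, C., Khanna, S., Naor, J. and Zosin, L. (2004). A linear programming formulation and approximation algorithms for the metric labeling problem. *SIAM Journal on Discrete Mathematics*.
- Dereziński, M. and Warmuth, M. K. (2017). Unbiased estimates for linear regression via volume sampling. *NeurIPS*.
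- Fakcharoenphol, J., Rao, S. and Talwar, K. (2004). A tight bound on approximating arbitrary metrics by tree metrics. *Journal of Computer and System Sciences*.
- Fan, J., Haasler, I., Karlsson, J. and Chen, Y. (2022). On the complexity of the optimal transport problem with graph-structured cost. *AISTATS*. arXiv:2110.00627.
- Fan, J., Haasler, I., Zhang, Q., Karlsson, J. and Chen, Y. (2024). A parallel framework for graphical optimal transport. arXiv:2406.10849.
- Forman, R. (1993). Determinants of Laplacians on graphs. *Topology*.
- Gupta, A. (2001). Steiner points in tree metrics don't (really) help. *SODA*.
- Gupta, A., Newman, I., Rabinovich, Y. and Sinclair, A. (2004). Cuts, trees and $\ell_1$-embeddings of graphs. *Combinatorica*.
- Haagerup, U. (1979). An example of a non nuclear C\*-algebra, which has the metric approximation property. *Inventiones Mathematicae*.
- Haasler, I., Ringh, A., Chen, Y. and Karlsson, J. (2021). Multimarginal optimal transport with a tree-structured cost and the Schrödinger bridge problem. *SIAM Journal on Control and Optimization*.
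- Jambulapati, A. and Tian, K. (2023). Revisiting area convexity: faster box-simplex games and spectrahedral generalizations. arXiv:2303.15627.
- Karloff, H., Khot, S., Mehta, A. and Rabani, Y. (2009). On earthmover distance, metric labeling, and 0-extension. *SIAM Journal on Computing*.
- Kenyon, R. (2011). Spanning forests and the vector bundle Laplacian. *Annals of Probability*.
- Kleinberg, J. and Tardos, É. (2002). Approximation algorithms for classification problems with pairwise relationships. *Journal of the ACM*.
- Lavenant, H. (2019). Harmonic mappings valued in the Wasserstein space. *Journal of Functional Analysis*.
- Lee, J. R. and Sidiropoulos, A. (2013). Pathwidth, trees, and random embeddings. *Combinatorica*.
- Li, C. T. and Anantharam, V. (2019). Pairwise multi-marginal optimal transport and embedding for earth mover's distance. arXiv:1908.01388.
- Schoenberg, I. J. (1938). Metric spaces and positive definite functions. *Transactions of the AMS*.
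- Solomon, J., Rustamov, R., Guibas, L. and Butscher, A. (2014). Wasserstein propagation for semi-supervised learning. *ICML*.
- von Lindheim, J. (2022). Approximative algorithms for multi-marginal optimal transport and free-support Wasserstein barycenters. arXiv preprint.

## A Deferred proofs

For a unicycle $U$ with closed walk $(v_0,\dots,v_k)$, we write $e_i=v_{i-1}v_i$.

### A.1 Proof of Lemma 1

The map $(T,e)\mapsto(T+e,e)$ is a bijection from pairs of a spanning tree and an edge outside it to pairs of a unicycle and an edge of its cycle. It satisfies $\omega(T)\omega_e=\omega(T+e)$.

In the sum $\sum_T\sum_e\omega(T)\omega_eq_e$, the pairs with $e\in T$ contribute $A$. The other pairs contribute $\sum_U\omega(U)\sum_iq_{e_i}$. By (R), $q_{e_i}=\Sigma^U_{ii}$, which proves (4).

On the left side of (5), the pairs with $e\in T$ again contribute $A$. Every other pair has the form $(U-e_b,e_b)$ with $1\le b\le k$. Its tree path is the walk $(v_b,\dots,v_k)$ followed by the walk $(v_0,\dots,v_{b-1})$. Both are subwalks of $\gamma_U$. Using $(s+t)^2\le2s^2+2t^2$ and applying (R) to each piece separately, we get

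$$
\mathbb E\,\theta\big((U-e_b)_{e_b}\big)^2\le2\sum_{i,j>b}\Sigma^U_{ij}+2\sum_{i,j<b}\Sigma^U_{ij}.
$$

For given $i$ and $j$, the number of $b\in\{1,\dots,k\}$ with $b<\min(i,j)$ or $b>\max(i,j)$ is $k-1-|i-j|$. Summing over $b$, and then over $U$ with weights $\omega(U)$, proves (5). $\blacksquare$

### A.2 Proof of Lemma 2

We attach a nonnegative quantity to every spanning forest $F$ with two components and add these quantities.

Let $K$ be the component of $F$ that does not contain $o$. Let $\partial K$ be the set of edges of $G$ with exactly one end in $K$, and denote that end of $f\in\partial K$ by $a_f$. Form a tree $K^+$ from $K$ by attaching a new leaf $b_f$ to $a_f$ for every $f\in\partial K$. Map $K$ identically into $G$, and map $b_f$ to the other end of $f$. This defines a homomorphism $K^+\to G$. Under its glued law, let $Y_f$ be the increment from $a_f$ to $b_f$.

Let $d_K$ count the edges on paths in $K$. The kernel $\rho^{d_K}$ is positive semidefinite, as is well known (cf. Haagerup, 1979). Indeed, if each edge of $K$ is kept independently with probability $\rho$, then $\rho^{d_K(a,a')}$ is the probability that $a$ and $a'$ remain connected. The associated quadratic form is therefore an expected sum of squares. It follows that

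$$
0\le\sum_F\omega(F)\sum_{f,f'\in\partial K}\omega_f\,\omega_{f'}\,\rho^{d_K(a_f,a_{f'})}\,\mathbb E[Y_fY_{f'}]. \tag{8}
$$

*Terms with $f=f'$.* The map $(F,f)\mapsto(F+f,f)$ is a bijection onto pairs of a spanning tree and one of its edges. The corresponding term is

$$
\omega(F)\,\omega_f^2\,q_f=\omega(F+f)\,\omega_f\,q_f .
$$

These terms sum to $A$.

*Terms with $f\ne f'$.* The graph $U=F+f+f'$ is a unicycle whose cycle contains $f$ and $f'$. Conversely, deleting two distinct cycle edges from a unicycle leaves a spanning forest with two components, and both deleted edges join these components. The terms are thus indexed by unicycles together with ordered pairs of distinct cycle edges, and $\omega(F)\omega_f\omega_{f'}=\omega(U)$.

Suppose that $f=e_i$ and $f'=e_j$ with $i<j$. The opposite order gives the same value. The path in $U$ from $o$ to $v_0$ contains no cycle edge, so $v_0\notin K$. Hence $K$ meets the cycle in the arc $v_i,\dots,v_{j-1}$, and

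$$
a_f=v_i,\qquad a_{f'}=v_{j-1},\qquad d_K(a_f,a_{f'})=j-i-1 .
$$

The path in $K^+$ from $b_f$ to $b_{f'}$ is mapped to the subwalk $(v_{i-1},\dots,v_j)$ of $\gamma_U$. This includes the case $i=1$, $j=k$, in which two distinct leaves are both mapped to $v_0$. By (R) and antisymmetry, $(Y_f,Y_{f'})$ has the law of $(-\Delta_i,\Delta_j)$. Thus $\mathbb E[Y_fY_{f'}]=-\Sigma^U_{ij}$.

Inequality (8) now reads

$$
0\le A-\sum_U\omega(U)\sum_{i\ne j}\rho^{|i-j|-1}\Sigma^U_{ij}.
$$

Multiplying by $\rho$ completes the proof. $\blacksquare$

### A.3 Proof of Lemma 3

Replacing $k-1$ by $N$ adds a nonnegative multiple of the all-ones matrix. It therefore suffices to compare $(N-|i-j|)$ with $\frac54N(\rho^{|i-j|})$.

Consider the symmetric circulant matrices on $\mathbb Z/2N\mathbb Z$ with entries $N-|r|$ and $\rho^{|r|}$ at offset $r$, for $-N<r\le N$. Since $|i-j|\le N$, our matrices are principal submatrices of these. Both circulants are diagonal in the Fourier basis. For $t\in\{0,\dots,2N-1\}$ and $\phi=\pi t/(2N)$, their eigenvalues are

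$$
\alpha_t=\sum_{-N<r\le N}(N-|r|)e^{2\mathrm ir\phi}=\frac{\sin^2N\phi}{\sin^2\phi},
\qquad \alpha_0=N^2,
$$

and

$$
\beta_t=\sum_{-N<r\le N}\rho^{|r|}e^{2\mathrm ir\phi}
=\big(1-(-1)^t\rho^N\big)\frac{N}{\cos^2\phi+N^2\sin^2\phi}.
$$

For the second formula, the sum over all $r\in\mathbb Z$ is the Poisson kernel

$$
\frac{1-\rho^2}{(1-\rho)^2+4\rho\sin^2\phi}=\frac N{\cos^2\phi+N^2\sin^2\phi},
$$

and the omitted terms sum to $(-1)^t\rho^N$ times this value.

We must show that $\alpha_t\le\frac54N\beta_t$ for every $t$. The expansion

$$
\log\rho^N=-2\sum_{r\ge0}\frac{N^{-2r}}{2r+1}
$$

shows that $\rho^N$ increases with $N$ and is at most $e^{-2}$. In particular, $\rho^N\ge1/8$ for $N\ge3$.

- For $t=0$ the inequality is $1\le\frac54(1-\rho^N)$. It holds because $e^{-2}<1/5$.
- For even $t\ne0$ we have $\alpha_t=0\le\beta_t$.
- For odd $t$ the inequality is $1+N^{-2}\cot^2\phi\le\frac54(1+\rho^N)$. If $N=2$, the left side equals $5/4$. If $N\ge3$, then $\cot^2\phi\le\cot^2(\pi/2N)\le4N^2/\pi^2$, and
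$$
1+\frac4{\pi^2}<\frac{45}{32}=\frac54\Big(1+\frac18\Big)
$$
because $\pi^2>128/13$. $\blacksquare$

### A.4 Proof of Lemma 4

Let $v_0,\dots,v_{c-1},v_c=v_0$ be a longest cycle. Give its edges weight $1$, and give all other edges weight $\delta>0$.

For an integer $M\ge2$, let $X$ consist of $Mc$ equally spaced points on a circle of perimeter $Mc$, labelled by $\mathbb Z/Mc\mathbb Z$. Points at arc distance $a\in[0,Mc/2]$ have Euclidean distance

$$
\chi(a)=\frac{Mc}{\pi}\sin\frac{\pi a}{Mc},
$$

which increases with $a$. Let $\mu_{v_i}$ be uniform on the labels congruent to $i$ modulo $c$, and give every other vertex the marginal $\mu_{v_0}$. Rotation by one step couples consecutive marginals on the cycle, and their supports are disjoint. Hence

$$
0<\mathrm{PW}\le c\,\chi(1)^p+\delta|E|\,\|C\|_\infty .
$$

Take any tuple $\mathbf x$ in the support of a feasible plan. Let $a_i\in(-Mc/2,Mc/2]$ represent $x_{v_i}-x_{v_{i-1}}$ modulo $Mc$. Then $a_i\equiv1\pmod c$ and $\sum_{i=1}^ca_i\equiv0\pmod{Mc}$. Since $M\ge2$, the $a_i$ cannot all equal $1$. So $|a_i|\ge c-1$ for some $i$, and $|a_i|\ge1$ for all $i$. Consequently,

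$$
\mathrm{MOT}\ge\chi(c-1)^p+(c-1)\chi(1)^p .
$$

Let $\delta\to0$ and then $M\to\infty$. Since $\chi(a)\to a$ for each fixed $a$, the claim follows. $\blacksquare$

### A.5 Proof of Theorem 3

Denote the right side of (7) by $\kappa$. It is finite, since a minimum spanning tree $S$ for $\ell$ satisfies $d_{S,\ell}(u,v)\le(m-1)\ell_{uv}$ on every edge.

*Upper bound.* Take an optimal consistent family and put $\ell_e=\langle C,B_e\rangle^{1/p}+\delta$ with $\delta>0$. For any unfolding $S$, the marked variables $(\xi_{s_v})_{v\in V}$ of the glued law define a feasible plan. The triangle inequality, Minkowski's inequality and (R) give

$$
\mathbb E\,d_X(\xi_{s_u},\xi_{s_v})^p\le d_{S,\ell}(u,v)^p .
$$

Taking the infimum over $S$ yields $\mathrm{MOT}\le\kappa\sum_e\omega_e\ell_e^p$. Now let $\delta\to0$.

*Covers of large girth.* A cover of $G$ is a graph $H$ with a homomorphism $\varphi:H\to G$ that maps the edges at each vertex $h$ bijectively onto the edges at $\varphi(h)$. Finite connected covers of arbitrarily large girth exist by the standard $\mathbb Z_2$-homology construction. Its connection with Hamming distances, which we also use below, appears in Arzhantseva et al. (2012).

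Given a finite connected cover $H$, form a graph on the pairs $(h,z)$ with $z\subseteq E(H)$, joining $(h,z)$ to $(h',z\triangle\{hh'\})$ for each edge $hh'$. Any component is again a cover of $G$. A cycle in it projects to a closed non-backtracking walk in $H$ that uses every edge an even number of times. The edges of this walk contain a cycle, so the girth at least doubles. We iterate, starting from $H=G$.

*Lower bound.* Fix $\ell$ and put

$$
\Lambda=\inf_S\sum_{uv\in E}\omega_{uv}\,d_{S,\ell}(u,v)^p,
\qquad
g=\frac{|E|}{\min_e\ell_e}\Big(\frac{\Lambda}{\min_e\omega_e}\Big)^{1/p}.
$$

Choose a finite connected cover $\varphi:H\to G$ of girth greater than $g$, and give each edge of $H$ the length of its image.

Fix $h_0\in V(H)$. For $h\in V(H)$, let $J_h$ be the family of edge sets $z\subseteq E(H)$ whose set of odd-degree vertices is $\{h_0\}\triangle\{h\}$. These families are nonempty and pairwise disjoint. Define

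$$
X_v=\bigcup_{h\in\varphi^{-1}(v)}J_h,\qquad
X=\bigcup_{v\in V}X_v,\qquad
d_X(z,z')=\sum_{f\in z\triangle z'}\ell_f .
$$

Let $\Gamma=V$, and let $\mu_v$ be uniform on $X_v$.

For $uv\in E$, each $h\in\varphi^{-1}(u)$ has exactly one incident edge $hh'$ above $uv$. Sending $z\in J_h$ to $z\triangle\{hh'\}\in J_{h'}$ defines a bijection $X_u\to X_v$ that moves every point by $\ell_{uv}$. Thus $\mathrm{PW}\le\sum_e\omega_e\ell_e^p$.

Suppose that some tuple $(z_v)_{v\in V}$, with $z_v\in J_{h_v}$ and $\varphi(h_v)=v$, has cost less than $\Lambda$. The union $S$ of the sets $z_u\triangle z_v$ over $uv\in E$ then has at most $g$ edges, so it is a forest. Each $z_u\triangle z_v$ is acyclic and has exactly the odd-degree vertices $h_u$ and $h_v$. It is therefore a path between them.

Since $G$ is connected, $S$ is a tree containing every $h_v$. With the marks $s_v=h_v$ it is an unfolding, and $d_{S,\ell}(u,v)=d_X(z_u,z_v)$ for all $uv\in E$. This contradicts the definition of $\Lambda$.

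Hence $\mathrm{MOT}\ge\Lambda$, so $\kappa_p^{\rm met}(G,\omega)\ge\Lambda/\sum_e\omega_e\ell_e^p$. Taking the supremum over $\ell$ completes the proof. $\blacksquare$

### A.6 Proof of Corollary 1

Fix lengths $\ell$ and a number $\kappa>\kappa_1^{\rm met}(G)$. We claim that the convex hull of the vectors $(d_{S,\ell}(u,v))_{uv\in E}$ meets the open convex set $\{a:a_e<\kappa\ell_e\text{ for all }e\}$. Otherwise a separating hyperplane gives a nonzero $\omega\ge0$ with

$$
\sum_{uv\in E}\omega_{uv}\,d_{S,\ell}(u,v)\ge\kappa\sum_e\omega_e\ell_e\qquad\text{for every unfolding }S .
$$

Adding a small constant to all weights does not decrease the left side and changes the right side arbitrarily little. This contradicts (7).

There is thus a random unfolding with $\mathbb E\,d_{S,\ell}(u,v)\le\kappa\ell_{uv}$ on every edge. Summing along shortest paths gives $\mathbb E\,d_{S,\ell}\le\kappa d_\ell$ on $V\times V$. Paths in $S$ map to walks in $G$, so $d_{S,\ell}\ge d_\ell$. This proves $\tau(G)\le\kappa_1^{\rm met}(G)$.

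For the converse we use the theorem of Gupta (2001). For every tree $R$ with edge lengths and every subset $V$ of its vertices, there is a tree $R'$ with vertex set exactly $V$ such that $d_R\le d_{R'}\le8d_R$ on $V\times V$.

Fix $\ell$ and $\tau>\tau(G)$, and apply this theorem to the random tree in Definition 3. Replace each edge $uv$ of $R'$ by a fresh copy of a shortest path from $u$ to $v$ in $G$. Since $d_\ell\le d_{R'}$, the result is an unfolding $S$ with $d_{S,\ell}\le d_{R'}$. For all weights we then have

$$
\mathbb E\sum_{uv\in E}\omega_{uv}\,d_{S,\ell}(u,v)\le8\tau\sum_e\omega_e\ell_e .
$$

Formula (7) gives $\kappa_1^{\rm met}(G)\le8\tau$, and we let $\tau$ decrease to $\tau(G)$. $\blacksquare$
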